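# Security of BB84 with finite-state devices is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Markov chains were introduced so that quantum cryptographic protocols could be model checked, and it was left open whether the security of an implementation can be checked in this way. We show that no algorithm can do so in general, even for standard BB84 with one finite-state device. If a finite Markov chain chooses Alice's states, no algorithm distinguishes two cases: almost every raw key bit is secret at some positive error tolerance, or a joint attack on the signals obtains the entire key, with high probability, without causing an error. If instead a finite automaton controls Bob's bases, no algorithm distinguishes an almost ideal secrecy rate at every tolerance from an intercept-resend attack with a small error rate. For BB84 with an irreducible finite-state source and an ideal receiver, we also show that the asymptotic secrecy rate at each positive tolerance is a supremum of finite convex programs. In that setting, the existence of a positive noise threshold is equivalent to the halting problem.

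## 1. Introduction

The security of quantum key distribution is a theorem about a model of the devices. With ideal devices, the BB84 protocol [1] is secure against every attack [2, 3]. Real sources and detectors, however, remember something of earlier rounds, and each model of this memory calls for further analysis. One would like to hand the model to a verification tool.

Feng, Yu and Ying [4] introduced super-operator weighted Markov chains, or quantum Markov chains (qMCs), for automatic verification. They checked the correctness of BB84 without noise or eavesdropping, and closed by asking whether their techniques can check the security of physical implementations. Devices with finite memory are easily described by qMCs. The difficulty lies elsewhere:

> A security claim quantifies over every transmission length and every eavesdropper, whose quantum memory has no bound. Does the finiteness of the honest devices nevertheless reduce this claim to a finite computation?

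This paper shows that it does not. We keep the four BB84 states, the two measurements, the sifting rule and the error-counting test, and give only one device a finite classical memory. Write $R(\delta)$ for the asymptotic number of secret bits per round, before error correction, when $\delta$ errors per round are tolerated. We prove three results.

1. **Sources (Theorem 4.1).** From a Turing machine and $\varepsilon>0$ we construct a finite Markov source, to be used with the ideal receiver. If the machine halts, then for some $\delta>0$, depending on the machine, $R(\delta)$ is at least $1-\varepsilon$ times the largest possible rate. Otherwise, with probability at least $1-\varepsilon$, a joint attack on the signals causes no error and reveals the entire raw key.

2. **Receivers (Theorem 5.1).** From the same input we construct a finite-state receiver, to be used with the ideal source. If the machine halts, the rate is almost ideal at *every* tolerance. Otherwise there is an intercept-resend attack with error rate at most $\varepsilon$. Here undecidability persists at a fixed noise level, and Eve never delays a signal.

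3. **A rate formula (Theorem 3.1).** For irreducible finite-state sources and memoryless receivers in finite dimension, one sequence of convex programs bounds $R$ from both sides. For BB84 the bounds agree at every $\delta>0$. This gives a combinatorial criterion for a source to have a positive noise threshold.

The situation for sources is thus the reverse of the familiar one in bounded model checking. A search over finite lengths eventually certifies every secure source, but no algorithm recognises all the insecure ones.

The devices in our reductions are engineered, and are not small perturbations of laboratory devices. The results rule out a general verifier, but leave room for verifiers of restricted device classes.

Standard notions of quantum information are used as in [5]. All logarithms are to base two.

### 1.1. Related work

Model checking of qMCs has been extended to $\omega$-regular properties [6]. Undecidability is known for reachability in quantum Markov decision processes [7], where a scheduler selects the operations of the system. It is also known for secrecy in symbolic models of classical protocols, where messages or nonces are unbounded [8]. Channel capacities are uncomputable for channels with memory [9], and Xiao [10] has recently shown this for the quantum capacity of memoryless channels. Capacities optimise over codes, whereas our protocol is fixed. We know of no earlier undecidability result for the security of BB84 with fully specified devices.

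For correlated devices, the closest results are those of Pereira et al. [11], Currás-Lorenzo et al. [12], and Tupkary and Arqand [13]. They give lower bounds on key rates under assumptions on the range or strength of the correlations. We share with this line of work the idea of conditioning on some rounds to make the others independent. The passage from independent blocks to general attacks is known from marginal-constrained entropy accumulation [14]. We include a direct proof of that step, using the entropy identity of [15], the tangent bounds of [16] and Hayashi's pinching [17]. What Theorem 3.1 adds is a matching converse for arbitrary irreducible finite-state sources.

That non-orthogonal states cannot be told apart without disturbance goes back to [18], and the general structure is described in [19]. Our first reduction combines this fact with the word problem for groups. Encoding group words in a chain padded with blanks also appears in the constrained many-body dynamics of [20]. Our second reduction uses the solution groups of [21] and Slofstra's undecidability theorem [22].

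## 2. Protocols and secrecy rates

Two special kinds of qMC suffice to describe the devices.

**Definition 2.1.** Let $\mathcal H$ and $\mathcal H'$ be finite-dimensional Hilbert spaces.

1. A *source* is a finite irreducible Markov chain with state set $S$ and initial state $s_0$. Parallel transitions are allowed. Each transition $x$ has positive probability and emits a unit vector $|\varphi_x\rangle\in\mathcal H$. A path emits the tensor product of the vectors along it.
2. A *receiver* has finitely many states, one of them initial. In each state it performs a measurement on $\mathcal H'$ with finitely many outcomes. The state and the outcome $y$ determine the next state. The receiver is *memoryless* if it has one state.
3. A *protocol* consists of a source, a receiver, an announcement function $c(x,y)$, a raw key function $k(x,y)$, and a set of announcements called *errors*.

In a run of $N$ rounds, an *attack* is any channel from $\mathcal H^{\otimes N}$ to $\mathcal H'^{\otimes N}\otimes E$, where $E$ is a finite-dimensional system of Eve's choice. After Bob has measured, the string $C$ of announcements is published. Alice keeps the string $K$ of raw key symbols. The run is *accepted at tolerance* $\delta$ if it contains at most $\delta N$ errors.

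**Example 2.2** (BB84). Every emitted vector is one of $|0\rangle,|1\rangle,|+\rangle,|-\rangle$, which encode the bits $0,1$ in the bases $Z$ and $X$. Bob measures in one of these bases. He also marks each round, independently, with a fixed rational probability $\gamma\in(0,1)$.

Both bases and the mark are announced, and so are both bits in a marked round. An error is a marked round with equal bases and different bits. The raw key symbol is Alice's bit in an unmarked round with equal bases, and $\bot$ otherwise.

The *ideal source* chooses the four states uniformly and independently. The *ideal receiver* chooses its bases uniformly and independently. With the ideal receiver, each round yields a raw key bit with probability
$$\kappa=(1-\gamma)/2 .$$

**Definition 2.3.** Let $\rho=\sum_k|k\rangle\langle k|\otimes\rho_k$ be positive with trace at most one, where the $\rho_k$ act on Eve's side information. We call $\rho$ *$(r,\varepsilon)$-secret* if there are a density operator $\sigma$ and positive operators $\Delta_k$ such that
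$$\rho_k\le 2^{-r}\sigma+\Delta_k\ \text{ for all }k,\qquad \sum_k\operatorname{tr}\Delta_k\le\varepsilon .$$

The *secrecy rate* $R(\delta)$ is the supremum of the numbers $a$ with the following property. For every $\varepsilon>0$, all sufficiently large $N$ and every attack, the unnormalised state of $K$ and $CE$ on accepted runs is $(aN,\varepsilon)$-secret. The protocol has a *positive noise threshold* if $R(\delta)>0$ for some $\delta>0$.

Secrecy is preserved by passing to a smaller positive operator, by taking mixtures, and by applying a channel to the side information. It is also preserved by permuting the values of $K$ according to a classical part of the side information. Moreover, if Eve outputs a list of at most $L$ candidates, the definition gives
$$\Pr[\text{accept and }K\text{ is in the list}]\le L2^{-r}+\varepsilon. \tag{1}$$

The next lemma uses an argument of Datta and Renner [23].

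**Lemma 2.4.** *Let $\rho$ be $(r,\varepsilon)$-secret.*

1. *There is a positive $\tilde\rho=\sum_k|k\rangle\langle k|\otimes\tilde\rho_k$ with $\tilde\rho_k\le2^{-r}\sigma$ and $\|\rho-\tilde\rho\|_1\le3\sqrt\varepsilon$.*
2. *If $\operatorname{tr}\rho=1$ and $\varepsilon\le1/36$, the conditional von Neumann entropy of $K$ is at least $r-6\sqrt\varepsilon\log|K|-3$, where $|K|$ is the number of values of $K$.*
3. *If Eve is also given a classical variable with at most $2^m$ values, the result is $(r-m-1,4\varepsilon)$-secret.*

*Proof.* Put $A=2^{-r}\sigma$ and $G_k=A^{1/2}(A+\Delta_k)^{-1/2}$, with the inverse taken on the support. Then $G_k$ is a contraction and $\tilde\rho_k:=G_k\rho_kG_k^\dagger\le A$. Furthermore,
$$\operatorname{tr}\,(I-G_k)\rho_k(I-G_k)^\dagger\le\operatorname{tr}\,(A+\Delta_k)(2I-G_k-G_k^\dagger)\le2\operatorname{tr}\Delta_k ,$$
where the last step uses $(A+\Delta_k)^{1/2}\ge A^{1/2}$. By the Cauchy–Schwarz inequality, $\|\rho-\tilde\rho\|_1\le2\sqrt{2\varepsilon}$. This proves the first item.

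For the second, normalise $\tilde\rho$. The result has conditional entropy at least $r-1$ and trace distance at most $3\sqrt\varepsilon$ from $\rho$. The conditional entropies of states at trace distance $t$ differ by at most $2t\log|K|+2$ [24].

For the third, write $\rho_k=\sum_d\rho_{k,d}$, where $d$ is the new variable. Then
$$\rho_{k,d}\le2A+2(I-G_k)\rho_{k,d}(I-G_k)^\dagger ,$$
and we take the product of $\sigma$ with the uniform state on $d$. ∎

Conversely, an approximation as in the first item gives secrecy, with $\Delta_k$ the positive part of $\rho_k-\tilde\rho_k$. So $R(\delta)$ is the usual smooth min-entropy rate, from which the cost of error correction is subtracted before privacy amplification [3]. For BB84 with the ideal receiver, Eq. (1) gives $R(\delta)\le\kappa$.

## 3. Bounded model checking of security

In this section the receiver is memoryless.

An *$n$-round experiment* consists of two source states $s,t$ joined by a path of length $n$, and an isometric attack on $n$ signals. The source is started in $s$ and conditioned on ending in $t$. The *profile* of the experiment is the pair
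$$\tfrac1n\big(\mathbb E[\text{number of errors}],\ H(K|CE)\big).$$
Let $\mathcal P_n$ be the convex hull of all these profiles. Define
$$h_n(\delta)=\min\{H:(e,H)\in\mathcal P_n,\ e\le\delta\},\qquad h(\delta)=\sup_n h_n(\delta),$$
with $\min\emptyset=\infty$.

Appendix 7.1 shows that $\mathcal P_n$ is compact and that $h_n(\delta)$ is the value of a finite-dimensional convex program. By compactness,
$$h_n(\delta)\to h_n(0)\quad\text{as }\delta\downarrow0. \tag{2}$$

The proof of the following theorem is deferred to the appendix.

**Theorem 3.1.** *For every protocol with a memoryless receiver and all $0\le\delta'<\delta$,*
$$h(\delta)\le R(\delta)\le h(\delta').$$
*In particular, for BB84 with any source and the ideal receiver, $R(\delta)=h(\delta)$ for every $\delta>0$.*

Let $R_{\rm id}$ be the rate of BB84 with both devices ideal. Taking $n=1$ and using the uncertainty relation of [25], we recover the familiar bound
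$$R_{\rm id}(\delta)\ge\kappa\big(1-H_2(2\delta/\gamma)\big)\qquad(0<\delta\le\gamma/4), \tag{3}$$
where $H_2$ is the binary entropy and $2\delta/\gamma$ is the tolerated bit error rate.

For the rest of this section, consider BB84 with the ideal receiver. Call two paths of length $n$ from $s$ to $t$ *linked* if they are joined by a chain of such paths in which consecutive paths emit non-orthogonal vectors.

**Lemma 3.2.** *In an experiment with no errors, the attack maps the vector $|\varphi_x\rangle$ of each path $x$ to $|\varphi_x\rangle|\psi_x\rangle$ for some unit vector $|\psi_x\rangle$. Linked paths have the same $|\psi_x\rangle$.*

*Proof.* With positive probability Bob chooses all of Alice's bases and marks every round. No error may then occur, so his state must be $|\varphi_x\rangle$. Since the attack is an isometry,
$$\langle\varphi_x|\varphi_{x'}\rangle=\langle\varphi_x|\varphi_{x'}\rangle\langle\psi_x|\psi_{x'}\rangle .$$
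Hence $|\psi_x\rangle=|\psi_{x'}\rangle$ whenever the emitted vectors are non-orthogonal. ∎

**Corollary 3.3.** *BB84 with the ideal receiver has a positive noise threshold if and only if its source has two linked paths with the same string of bases and different strings of bits.*

*Proof.* Suppose there is no such pair. For given $n,s,t$, different classes of linked paths span orthogonal subspaces. Eve can measure the class without disturbance, and the announced bases then determine all the bits. Thus $h(0)=0$, and $R(\delta)=0$ for every $\delta>0$.

Suppose there is such a pair. By irreducibility, for large $n$, any two states joined by a path of length $n$ are also joined by two linked paths of this kind, obtained by adding a common prefix and suffix. In an error-free experiment these paths leave Eve in the same state. With positive probability they give the same announcements and different keys, so $H(K|CE)>0$.

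The minimum $h_n(0)$ is attained by an error-free experiment, and is therefore positive. Now apply Eq. (2) and Theorem 3.1. ∎

For the ideal source, the chain $|0\rangle,|+\rangle,|1\rangle$ links two paths of length one. We now show that in general the required length has no computable bound.

## 4. Finite-state sources

**Theorem 4.1.** *There is an algorithm which, given a Turing machine $T$ and a rational $\varepsilon\in(0,1)$, constructs a source of BB84 states with rational transition probabilities. With the ideal receiver, this source has the following properties.*

1. *If $T$ halts, then $R(\delta)\ge(1-\varepsilon)\kappa$ for some $\delta>0$.*
2. *If $T$ does not halt, then for every $N$ there is an attack which, with probability at least $1-\varepsilon$, causes no error and gives Eve the entire raw key. In particular, $R(\delta)=0$ for all $\delta\ge0$.*

The source will spell words over a group, in such a way that Eve can measure the value of a word without disturbance but cannot distinguish its different spellings. Put $\eta=\varepsilon/4$.

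**The group.** By the Novikov–Boone theorem [26, Chapter 12], there are a finitely presented group $\Gamma$ and a computable map $T\mapsto w$ such that the word $w$ equals $1$ in $\Gamma$ exactly when $T$ halts. Replace $\Gamma$ by its free product with an infinite cyclic group $\langle z\rangle$, and $w$ by $wzw^{-1}z^{-1}$. Then $w$ has infinite order if $T$ does not halt.

Fix a finite generating set $G$ closed under formal inverses, and a finite set of relators including all words $aa^{-1}$. By padding, each relator has length at least two. A word equals $1$ exactly when it can be turned into the empty word by inserting and deleting relators.

**Headers.** A *type* is an element of $G\cup\{\square,\mathsf k\}$. A *header* is either a type or a tuple $(a,a',f,d)$, where $a,a'$ are types, $f\in\{\text{first},\text{inner},\text{last}\}$ and $d\in\{\text{left},\text{right}\}$. Two headers are *adjacent* if they are equal or are neighbours in a sequence
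$$a,\qquad(a,a',f,\text{left}),\qquad(a,a',f,\text{right}),\qquad a'.$$

Encode the headers as products of BB84 states, using the following qubits.

- For each unordered pair of non-adjacent headers, use one qubit. It is $|0\rangle$ for one of them, $|1\rangle$ for the other, and $|+\rangle$ for all remaining headers.
- For each header, use one qubit. It is $|0\rangle$ for that header and $|+\rangle$ for all others.

Two encodings are non-orthogonal exactly when the headers are adjacent, and the bases of an encoding determine its header. Let $m$ be the number of qubits used, and put $\ell=\lceil m/\eta\rceil$.

**Letters and rules.** The *letters* are the elements of $G$, the blank $\square$, and the *key letters* $\mathsf k_b$ for $0\le b<2^\ell$. A key letter has type $\mathsf k$, and every other letter is its own type. The *rules* are the following pairs $(u,v)$ of words:
$$
\begin{array}{ll}
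(a\,\square,\ \square\,a)&\text{for each letter }a\ne\square,\\[2pt]
(r,\ \square^{|r|})&\text{for each relator }r,\\[2pt]
(\mathsf k_b\,\square^{1+b|w|},\ \square\,\mathsf k_0\,w^b)&\text{for }1\le b<2^\ell.
\end{array}
$$
The two sides of a rule have the same length, at least two, and never have key letters in the same position.

**Codewords.** A *frame* is an encoded header followed by a *payload* of $\ell$ qubits. There are two kinds of codeword.

- Each letter is a codeword of one frame, whose header is its type. The payload is the computational basis vector $|b\rangle$ for $\mathsf k_b$, and $|+\rangle^{\otimes\ell}$ otherwise. We call the codewords $\mathsf k_b$ *key codewords*.
- Each rule $(u,v)$ has a left and a right *bridge*, each of $|u|$ frames. The header of frame $i$ records the types of $u_i$ and $v_i$, whether position $i$ is first, inner or last, and the side of the bridge. Its payload is $|b\rangle$ if $u_i$ or $v_i$ is $\mathsf k_b$, and $|+\rangle^{\otimes\ell}$ otherwise.

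A *text* is a concatenation of codewords. Its *skeleton* is obtained by forgetting the subscripts of its key codewords, while retaining all other codewords in full.

**The source.** Let $L$ be the largest number of frames in a codeword. In state $s_0$ the source chooses a uniformly random key codeword with probability $1-\eta/L$, and otherwise a uniformly random other codeword. It emits the qubits one by one and returns to $s_0$. Its other states record a codeword and a position in it, so the chain is finite and irreducible.

The codeword covering a given frame starts in one of at most $L$ places. Hence
$$\Pr[\text{a given frame is not a key codeword}]\le\eta. \tag{4}$$

**Values.** Non-empty tuples over $\Gamma$ form a monoid under the product
$$(g_0,\dots,g_i)(g'_0,\dots,g'_j)=(g_0,\dots,g_{i-1},\,g_ig'_0,\,g'_1,\dots,g'_j).$$
Give $a\in G$ the value $(a)$, the blank the value $(1)$, and $\mathsf k_b$ the value $(1,w^b)$. The two sides of each rule have the same value, which we also assign to its bridges. The value of a text is the product of the values of its codewords.

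**Lemma 4.2.**

1. *Two texts of the same length with non-orthogonal vectors have the same value.*
2. *If $w=1$, there is a number $B$ with the following property. Any two texts with the same skeleton and at least $B$ blank codewords are joined by a chain of texts of that length, in which consecutive texts are non-orthogonal.*

*Proof.* For the first item, write one text above the other. Frames in the same position have adjacent headers. If both payloads are computational basis vectors, they are equal.

Suppose a bridge in one text overlaps a bridge in the other. Adjacent bridge headers have the same position flag, so the two bridges begin and end together. They also have the same types and payloads, and hence belong to the same rule.

Any other bridge faces only letters. The only type adjacent to $(a,a',f,\text{left})$ is $a$, and the payloads fix the subscripts of key letters. So a left bridge of $(u,v)$ faces the word $u$. Likewise, a right bridge faces $v$. In all remaining positions a letter faces the same letter. The two texts therefore split into aligned pieces of equal value.

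For the second item, note that consecutive members of the sequence
$$u,\quad\text{left bridge of }(u,v),\quad\text{right bridge of }(u,v),\quad v$$
are non-orthogonal. Along a chain we may therefore replace every bridge by letters, and apply any rule in either direction.

For each $b$, fix a derivation of the empty word from $w^b$. Let $B$ exceed the length of every word in these derivations. Consider a text of letters with at least $B$ blanks. The first kind of rule moves blanks to any position. We can thus replace an occurrence of $\mathsf k_b$ by $\mathsf k_0w^b$, erase $w^b$ using the blanks as workspace, and return the blanks to their original positions. The net effect is to change $\mathsf k_b$ into $\mathsf k_0$. Doing so for every key letter joins both given texts to the same text. ∎

*Proof of Theorem 4.1.* Suppose first that $T$ does not halt. Write $N=F(m+\ell)+N'$ with $0\le N'<m+\ell$. By Lemma 4.2(1), texts of $F$ frames with different values span orthogonal subspaces.

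Eve measures the first $F$ frames with the projectors onto these subspaces and onto their joint complement. She measures the last $N'$ qubits in the bases of a key codeword, and forwards everything. By Eq. (4), with probability at least $1-\eta$ frame $F+1$ of the source is a key codeword. In that case the first $F$ frames form a text, nothing is disturbed, and Eve learns the value of the text and the last $N'$ bits.

The announced bases give her all the headers, and hence the division into codewords. A codeword involving no key letter is determined by its headers. Every other codeword has value $(1,w^b)$ for some $b$, and is determined by its headers together with $b$. The value of the text is therefore
$$(g_0,\ w^{b_1}g_1,\ \dots,\ w^{b_j}g_j),$$
where the $g_i$ are known from the headers. Since $w$ has infinite order, this determines every $b_i$, and so every bit Alice sent. By Eq. (1), $R(\delta)=0$.

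Now suppose that $T$ halts, and consider an error-free $n$-round experiment from $s$ to $t$, with $n$ large. Its paths consist of a fixed final part of a codeword, a text of $F$ frames, and a fixed initial part of a codeword. Here $F$ depends only on $n,s,t$, and $F(m+\ell)=n-O(1)$.

The text is distributed as the first $F$ frames of the source, conditioned on a codeword ending at frame $F$. By Eq. (4), this condition has probability at least $1-\eta\ge1/2$. Thus the expected number of key codewords is at least $(1-2\eta)F$. The text contains at least $F/L$ codewords. Before conditioning, these are independent and each is a blank with a fixed positive probability. So the text has at least $B$ blanks with probability $1-o(1)$.

Fix a skeleton with at least $B$ blanks. By Lemmas 4.2(2) and 3.2, Eve's state does not depend on the payloads of the key codewords. These payload bits are uniform and independent. Each enters the raw key with probability $\kappa$, and those that do are not announced. Conditioning on the skeleton cannot increase entropy, so
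$$H(K|CE)\ge\kappa\ell F\,(1-2\eta-o(1)),$$
uniformly over the experiments.

Since $\ell/(m+\ell)\ge1-\eta$, we get $h_n(0)>(1-4\eta)\kappa$ for some $n$. Eq. (2) and Theorem 3.1 complete the proof. ∎

**Example 4.3** (a classical side channel). The theorem remains true with perfectly random settings, if the source has a classical leak. Number the states $|0\rangle,|+\rangle,|1\rangle,|-\rangle$ by $\mathbb Z_4$, so that a real rotation through $\pi/4$ adds one, up to sign. Where the source above would emit state $v$, let it emit state $v+j$ and leak $j$, for a fresh uniform $j\in\mathbb Z_4$.

Alice's settings are now uniform and independent, and Eve receives a copy of them corrupted by hidden Markov noise. Attacks on the two sources translate into one another by rotating each qubit before and after the channel. Errors are preserved, and the raw keys determine each other given the leak and the bases. Hence $R$ is unchanged.

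## 5. Finite-state receivers

In Theorem 4.1 the tolerance depends on the instance, and Eve holds all the signals at once. Neither feature is needed when the memory is on Bob's side.

**Theorem 5.1.** *There is an algorithm which, given a Turing machine $T$ and a rational $\varepsilon\in(0,1)$, constructs a finite-state BB84 receiver whose basis, in each state, is either uniformly random or fixed to $Z$. With the ideal source, this receiver has the following properties.*

1. *If $T$ halts, then $R(\delta)\ge R_{\rm id}(\delta+\varepsilon)-\varepsilon$ for every $\delta\ge0$.*
2. *If $T$ does not halt, there are attacks in which Eve measures each of Alice's qubits on arrival and immediately sends a replacement, possibly from an entangled state prepared in advance. With probability tending to one as $N\to\infty$, they cause at most $\varepsilon N$ errors and reveal all but $\varepsilon N$ raw key bits. In particular, $R(\delta)\le\varepsilon$ for every $\delta\ge\varepsilon$.*

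Consider a linear system over $\mathbb Z_2$ in $m$ variables, with equations $\sum_{i\in I_r}x_i=b_r$. Its *solution group* has generators $g_1,\dots,g_m,J$ and the following relations:

- every generator has square $1$, and $J$ is central;
- $g_i$ and $g_j$ commute if $i$ and $j$ occur in a common equation;
- $\prod_{i\in I_r}g_i=J^{b_r}$ for every $r$.

Slofstra reduces the word problem to the question whether $J=1$ [22, Theorem 3.1 and the proof of Corollary 3.3]. Thus one can compute from $T$ a linear system in whose solution group $J=1$ exactly when $T$ halts.

**The receiver.** Put $\eta=\varepsilon/3$ and $\ell=\lceil m/\eta\rceil$, and choose $L$ with $(1-4^{-m})^L\le\eta$. In this section a *frame* consists of $m$ *probe* rounds, indexed by the variables, followed by $\ell$ *data* rounds.

Probes are always measured in uniformly random bases. A frame is *empty* if all its probes are measured in $Z$ with outcome $0$. The receiver watches the sequence of probes for two kinds of *forbidden pattern*.

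- **(P1)** In one frame, for some $r$, the probes with indices in $I_r$ are measured in $X$ and their outcomes have parity different from $b_r$. All other probes of that frame are measured in $Z$ with outcome $0$.
- **(P2)** Among $m+1$ consecutive probes, the first and last, which have the same index $i$, are measured in $X$ with different outcomes. The others are measured in $Z$. Their outcomes are $0$, except for at most one outcome $1$, at an index sharing an equation with $i$.

A frame is *stuck* if, after its probes are measured, no forbidden pattern has ever occurred and one of the last $L$ frames is empty. The data rounds of a stuck frame are measured in $Z$. All other data rounds use uniformly random bases.

This requires only finite memory. Announcements, errors and raw key symbols are as in Example 2.2, in probe and data rounds alike.

**Lemma 5.2.** *If $J=1$, there is a number $B$ with the following property. Let $\sum_z a(z)|z\rangle$ be a vector on the probes of $F$ consecutive frames, for which every forbidden pattern within these frames has probability zero. Then $a(z)=0$ whenever $z\in\{0,1\}^{mF}$ has at least $B$ all-zero frames.*

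*Proof.* Every choice of bases has positive probability, so the projector of each forbidden pattern annihilates the vector. This gives two identities.

- By (P1), flipping the bits $I_r$ in a frame whose other bits are zero multiplies $a(z)$ by $(-1)^{b_r}$.
- By (P2), flipping two bits at distance $m$ leaves $a(z)$ unchanged, provided the bits between them are as specified in (P2).

In particular, $a(z)$ is invariant under replacing $0^m1$ by $10^m$.

Define the *word* of $z$ to be the sequence of indices of its ones. The word determines, modulo $m$, the number of zeros immediately before each one. Moving blocks $0^m$ to the right end therefore brings all strings with the same word to the same string. So we may write $a(v)$ for any word $v$ that fits into the $F$ frames.

Since $J=1$, some finite sequence of the following moves takes the empty word to itself with total sign $-1$:

1. insert or delete $ii$, with sign $+1$;
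2. exchange adjacent distinct indices $i,j$ that share an equation, with sign $+1$;
3. insert or delete the increasing list of $I_r$, with sign $(-1)^{b_r}$.

Let $B$ bound the lengths of the words in this sequence. If $z$ has at least $B$ all-zero frames, its word $v$ fits into the last $F-B$ frames. Each word $u$ of the sequence fits into the first $B$ frames, with one letter per frame.

Each move on $u$ multiplies $a(uv)$ by its sign. For the first move, place the two occurrences of $i$ in consecutive frames and use the second identity. For the second, reserve two frames for $i,j$. Place $i$ at position $p$ in the first of them, and $j$ at the next position with index $j$; then flip positions $p$ and $p+m$. For the third, place the list $I_r$ in a frame of its own and use the first identity.

Following the whole sequence gives $a(v)=-a(v)$. ∎

*Proof of Theorem 5.1.* Suppose first that $T$ does not halt, so that $J\ne1$. Restrict the regular representation of the solution group to the non-zero subspace on which $J$ acts as $-1$. Let $W_i$ be the self-adjoint unitary representing $g_i$, with indices read modulo $m$. Let $|\xi\rangle$ be a unit vector in this subspace.

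If there are $P$ probes, Eve prepares the reduced state on the first factor of
$$2^{-P/2}\sum_{z\in\{0,1\}^P}|z\rangle\otimes W_P^{z_P}\cdots W_1^{z_1}|\xi\rangle .$$
She measures each of Alice's qubits in $Z$. In a data round she forwards the result, and in a probe round she sends the next prepared qubit.

For given bases, a sequence of probe outcomes has probability $\|O_P\cdots O_1|\xi\rangle\|^2$, where outcome $y$ at probe $p$ contributes
$$O_p=\begin{cases}W_p^{\,y}/\sqrt2&\text{in basis }Z,\\[2pt](I+(-1)^yW_p)/2&\text{in basis }X.\end{cases}$$
The product along (P1) vanishes, because the $W_i$ with $i\in I_r$ commute and have product $(-1)^{b_r}$. The product along (P2) vanishes, because it contains opposite spectral projectors of $W_i$, separated by an operator commuting with $W_i$. Thus no forbidden pattern occurs.

Each $Z$ outcome is uniform given the past, so the frames are empty independently with probability $4^{-m}$. Each frame after the first $L$ is therefore stuck with probability at least $1-\eta$, and this event depends only on the last $L$ frames. By Chebyshev's inequality, with probability tending to one, all but $3\eta N=\varepsilon N$ rounds are data rounds of stuck frames.

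These rounds contain no errors and no raw key bits in the $X$ basis. Eve knows every raw key bit in the $Z$ basis. Together with Eq. (1), this proves the second item.

Now suppose that $T$ halts. We first show that few frames are stuck, whatever the attack. Divide the frames into *epochs* of $F=\lceil LB/\eta\rceil$ frames. Call an epoch *clean* if no forbidden pattern lies within it, and *rich* if it has at least $B$ empty frames.

On the probes of an epoch, let $U$ be the POVM element for not being clean. Let $\Pi$ project onto the strings with at least $B$ all-zero frames. The POVM element for being rich is at most $\Pi$. Lemma 5.2 says that $\ker U\subseteq\ker\Pi$, so $c\,\Pi\le U$ for some $c>0$. Hence, for every state of these probes,
$$\mathbb E\big[\mathbf 1_{\rm clean}\,(1+c)^{\mathbf 1_{\rm rich}}\big]\le1-\Pr[\text{not clean}]+c\Pr[\text{rich}]\le1 .$$

This also holds conditionally on the probes of earlier epochs. The product of these factors over successive epochs is thus a non-negative supermartingale. By the maximal inequality, except with probability at most $(1+c)^{-\sqrt N}$, fewer than $\sqrt N$ rich epochs occur in the initial run of clean epochs.

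Each empty frame makes at most $L$ frames stuck, and no frame is stuck after an unclean epoch. If the run has $N_f$ frames, the number of stuck frames is then at most
$$L\big(BN_f/F+(\sqrt N+1)F\big)\le\eta N_f+O(\sqrt N).$$
Let $D$ consist of all probe rounds and all data rounds of stuck frames. We have shown that $|D|\le\varepsilon N$ with probability $1-o(1)$, uniformly over attacks.

Next, turn the given attack into an attack on ideal BB84. After applying it, Eve performs Bob's measurements on the probes herself, which determines $D$. She also performs his measurements and marking in the remaining rounds of $D$, and keeps all these records. She sends $|0\rangle$ in the rounds of $D$ and forwards the other qubits. This realises the original run and an ideal run together, and they agree outside $D$.

If the original run is accepted at tolerance $\delta$ and $|D|\le\varepsilon N$, the ideal run is accepted at tolerance $\delta+\varepsilon$. Let $a<R_{\rm id}(\delta+\varepsilon)$. On this event the ideal raw key is $(aN,o(1))$-secret. Give Eve Alice's bits in $D$. By Lemma 2.4(3), the key remains $((a-\varepsilon)N-1,o(1))$-secret.

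Given Eve's classical information, the two raw keys now determine each other, and she can compute the original announcements. So the original raw key has the same secrecy on this event. The event $|D|>\varepsilon N$ adds only $o(1)$ to the error, which proves the first item. ∎

### 5.1. Complexity

**Corollary 5.3.**

1. *For BB84 with the ideal receiver, the set of sources with rational probabilities that have a positive noise threshold is recursively enumerable and many-one complete. No computable function of the source bounds the length of the shortest pair of paths in Corollary 3.3.*
2. *Fix $0<\delta<\gamma/4$ and a positive accuracy smaller than $\frac\kappa2\big(1-H_2(2\delta/\gamma)\big)$. For BB84 with the ideal source, no algorithm computes $R(\delta)$ to this additive accuracy from a description of a finite-state receiver.*

*Proof.* For each length, the criterion of Corollary 3.3 is a connectivity question about finitely many finite graphs. Searching through all lengths gives recursive enumerability, and Theorem 4.1 gives completeness. A computable bound on the length would decide the halting problem.

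For the second item, take a sufficiently small rational $\varepsilon\le\delta$ in Theorem 5.1. By Eq. (3), the rates in its two cases differ by more than twice the accuracy. ∎

## 6. Conclusion and future work

The general form of the question asked in [4] has a negative answer. Finite-state devices are easy to model, but their security against all eavesdroppers cannot be decided, even for BB84 with memory on only one side. For finite-state BB84 sources with an ideal receiver, bounded model checking is nevertheless complete for proving security: at positive tolerance, every rate below the true one is certified at some finite length.

Two questions remain. First, Theorem 3.1 approximates the rate of a source from below, and Theorem 4.1 shows that its limit as $\delta\downarrow0$ cannot be approximated. We do not know whether the rate of every finite-state source can be computed at a fixed $\delta>0$.

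Second, the receiver of Section 5 remembers a forbidden pattern forever. It would be useful to find checkable conditions on how quickly a receiver forgets under which its secrecy rate is computable.

## References

[1] C. H. Bennett and G. Brassard. Quantum cryptography: public key distribution and coin tossing. In *Proc. IEEE Int. Conf. on Computers, Systems and Signal Processing*, 175–179, 1984.

[2] P. W. Shor and J. Preskill. Simple proof of security of the BB84 quantum key distribution protocol. *Phys. Rev. Lett.* 85:441, 2000.

[3] R. Renner. *Security of Quantum Key Distribution*. PhD thesis, ETH Zürich, 2005.

[4] Y. Feng, N. Yu and M. Ying. Model checking quantum Markov chains. *J. Comput. Syst. Sci.* 79:1181–1198, 2013.

[5] M. A. Nielsen and I. L. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.

[6] Y. Feng, E. M. Hahn, A. Turrini and S. Ying. Model checking ω-regular properties for quantum Markov chains. In *Proc. CONCUR*, 2017.

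[7] S. Ying and M. Ying. Reachability analysis of quantum Markov decision processes. *Inf. Comput.* 263:31–51, 2018.

[8] N. Durgin, P. Lincoln, J. Mitchell and A. Scedrov. Multiset rewriting and the complexity of bounded security protocols. *J. Comput. Secur.* 12:247–311, 2004.

[9] D. Elkouss and D. Pérez-García. Memory effects can make the transmission capability of a communication channel uncomputable. *Nat. Commun.* 9:1149, 2018.

[10] M. Xiao. The uncomputability of quantum capacity. arXiv:2612.19998, 2026.

[11] M. Pereira, G. Kato, A. Mizutani, M. Curty and K. Tamaki. Quantum key distribution with correlated sources. *Sci. Adv.* 6:eaaz4487, 2020.

[12] G. Currás-Lorenzo, M. Pereira, K. Tamaki and M. Curty. Phase-error-estimation security framework for quantum key distribution with correlated sources. arXiv:2601.08417, 2026.

[13] D. Tupkary and A. Arqand. MEAT with source and detector correlations. arXiv:2611.10817, 2026.

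[14] A. Arqand and E. Y.-Z. Tan. Marginal-constrained entropy accumulation theorem. arXiv:2502.02563, 2025.

[15] P. J. Coles. Unification of different views of decoherence and discord. *Phys. Rev. A* 85:042103, 2012.

[16] A. Winick, N. Lütkenhaus and P. J. Coles. Reliable numerical key rates for quantum key distribution. *Quantum* 2:77, 2018.

[17] M. Hayashi. Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. *J. Phys. A* 35:10759, 2002.

[18] C. H. Bennett, G. Brassard and N. D. Mermin. Quantum cryptography without Bell's theorem. *Phys. Rev. Lett.* 68:557, 1992.

[19] M. Koashi and N. Imoto. Operations that do not disturb partially known quantum states. *Phys. Rev. A* 66:022318, 2002.

[20] S. Balasubramanian, S. Gopalakrishnan, A. Khudorozhkov and E. Lake. Glassy word problems: ultraslow relaxation, Hilbert space jamming, and computational complexity. arXiv:2312.04562, 2023.

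[21] R. Cleve, L. Liu and W. Slofstra. Perfect commuting-operator strategies for linear system games. *J. Math. Phys.* 58:012202, 2017.

[22] W. Slofstra. Tsirelson's problem and an embedding theorem for groups arising from non-local games. *J. Amer. Math. Soc.* 33:1–56, 2020. Numbering as in arXiv:1606.03140.

[23] N. Datta and R. Renner. Smooth entropies and the quantum information spectrum. *IEEE Trans. Inf. Theory* 55:2807–2815, 2009.

[24] A. Winter. Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. *Commun. Math. Phys.* 347:291–313, 2016.

[25] M. Berta, M. Christandl, R. Colbeck, J. M. Renes and R. Renner. The uncertainty principle in the presence of quantum memory. *Nat. Phys.* 6:659–662, 2010.

[26] J. J. Rotman. *An Introduction to the Theory of Groups*, 4th edition. Springer, 1995.

## 7. Appendix

### 7.1. Certificates for one block

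Fix $n$ and two states $s,t$ joined by a path of length $n$. Let $q_x$ be the conditional probability of such a path $x$. Replace the source by the vector
$$\sum_x\sqrt{q_x}\,|x\rangle_A|\varphi_x\rangle ,$$
and let $\mu$ be its marginal on $A$. Write $B=\mathcal H'^{\otimes n}$. By uniqueness of purifications, isometric attacks produce exactly the states $\omega$ on $AB$ with marginal $\mu$, with Eve holding a purification.

Let $\{M_y\}$ be Bob's measurement on the whole block. Define the isometry
$$V=I_A\otimes\sum_y\sqrt{M_y}\otimes|y\rangle ,$$
and call its output space $\mathcal F$. Let $P_{k,c}$ project onto those values of $(x,y)$ that give raw key $k$ and announcements $c$. Put
$$P_c=\sum_kP_{k,c},\qquad \mathcal K(\cdot)=\sum_{k,c}P_{k,c}(\cdot)P_{k,c},\qquad \theta_\omega=\sum_cP_cV\omega V^\dagger P_c .$$
Let $Q=\sum_c(\text{number of errors in }c)\,P_c$.

For each outcome $c$, and for each outcome $(k,c)$, the joint state of $\mathcal F$ and $E$ is pure, so its two marginals have the same non-zero eigenvalues. Therefore
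$$H(K|CE)=H(\mathcal K(\theta_\omega))-H(\theta_\omega)=D(\theta_\omega\,\|\,\mathcal K(\theta_\omega)),$$
where $D$ denotes relative entropy. The expected number of errors is $\operatorname{tr}\theta_\omega Q$.

The first quantity is continuous and convex in $\omega$, and the second is linear. Thus $\mathcal P_n$ is compact. Both quantities are also homogeneous, so $h_n(\delta)$ is the value of a convex program with one unnormalised operator $\omega$ for each pair $s,t$.

Fix $\lambda\ge0$ and put
$$g=g(\lambda)=\min\{H+\lambda e:(e,H)\in\mathcal P_n\}.$$

**Lemma 7.1.** *For every $\eta>0$ there are a positive definite density operator $\tau$ on $\mathcal F$, commuting with all $P_c$, and a Hermitian operator $Y$ on $A$, such that*
$$V^\dagger GV\ge Y\otimes I_B\quad\text{and}\quad\operatorname{tr}\mu Y\ge ng-\eta,$$
*where $G=\log\tau-\log\mathcal K(\tau)+\lambda Q$.*

*Proof.* Let $f(\theta)=D(\theta\|\mathcal K(\theta))+\lambda\operatorname{tr}\theta Q$. Let $\Theta$ be the compact convex set of all $\theta_\omega$, so that $f\ge ng$ on $\Theta$. Let $u$ be the maximally mixed state on $\mathcal F$. For $\beta\in(0,1)$, choose $\tau$ minimising $f$ on $(1-\beta)\Theta+\beta u$.

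The gradient of $f$ at $\tau$ is $G$, and $\operatorname{tr}\tau G=f(\tau)$. By minimality, every $\theta\in\Theta$ satisfies
$$(1-\beta)\operatorname{tr}\theta G+\beta\operatorname{tr}uG\ge f(\tau).$$
By monotonicity of relative entropy,
$$f(u)-\operatorname{tr}uG=D(u\|\tau)-D(\mathcal K(u)\|\mathcal K(\tau))\ge0 .$$
Hence $\operatorname{tr}\theta G\ge(f(\tau)-\beta f(u))/(1-\beta)$. Since $f$ is uniformly continuous, this is at least $ng-\eta/2$ for small $\beta$.

Finally, $\operatorname{tr}\theta_\omega G=\operatorname{tr}\omega V^\dagger GV$. Semidefinite programming duality gives
$$\min_{\omega\ge0,\ \omega_A=\mu}\operatorname{tr}\omega V^\dagger GV=\sup\{\operatorname{tr}\mu Y:\ Y\otimes I_B\le V^\dagger GV\},$$
because the program on the right is strictly feasible. ∎

Put $\zeta=\mathcal K(\tau)$. For $\alpha\in(0,1)$, consider the positive operator
$$\Xi=2^{-\alpha\lambda Q}\,\zeta^{\alpha/2}\tau^{-\alpha}\zeta^{\alpha/2}=I-(\alpha\ln2)\,G+O(\alpha^2).$$
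Let $Y'=(1+c_0\alpha^2)I-(\alpha\ln2)Y$, where $c_0$ is a sufficiently large constant. By Lemma 7.1, for all sufficiently small $\alpha$,
$$0\le V^\dagger\Xi V\le Y'\otimes I_B,\qquad\operatorname{tr}\mu Y'\le2^{-\alpha(ng-2\eta)}. \tag{5}$$
There are finitely many pairs $s,t$, so one $\alpha$ serves for all of them.

### 7.2. Proof of Theorem 3.1

**The lower bound.** By the minimax theorem, $h_n(\delta)=\sup_{\lambda\ge0}(g(\lambda)-\lambda\delta)$. It is therefore enough to prove $R(\delta)\ge g-\lambda\delta$ for fixed $n$ and $\lambda$. Fix $\eta$ and $\alpha$ as above.

Write $N=Mn+n'$ with $0\le n'<n$. Condition on the source states at times $0,n,\dots,Mn$ and on the last $n'$ transitions. We prove a bound uniform in these data, which then holds for their mixture.

Give Eve the last $n'$ outputs and all purifying systems. It suffices to prove secrecy of the first $Mn$ key symbols on the event that those rounds contain at most $\delta N$ errors. Indeed, Eve can simulate the remaining announcements, and appending the remaining key symbols multiplies the secrecy error by at most a constant.

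The $M$ blocks of the source are now independent. Whatever the attack, the marginal on $A_1\cdots A_M$ is $\mu_1\otimes\cdots\otimes\mu_M$. Let $|\Psi\rangle$ be the joint pure state after applying $V$ to each block.

From now on, $\tau$, $\zeta$, $\mathcal K$, $\mathcal F$, $P_{k,c}$ and $P_c$ denote tensor products over the blocks, and $Q$ counts all their errors. The number $v$ of distinct eigenvalues of $\zeta$ is bounded by a polynomial in $M$, because its factors come from a fixed finite set. Let $\mathcal D$ be the pinching onto the eigenspaces of $\zeta$, and define
$$W=\zeta^{-1}\mathcal D(\tau).$$
This operator is positive definite and commutes with every $P_c$, hence with $Q$. Since $\mathcal K$ and $\mathcal D$ commute, $\mathcal K(W)=I$.

The pinching inequality [17] states that $\tau\le v\,\mathcal D(\tau)$. The function $x\mapsto x^{-\alpha}$ reverses the operator order, so
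$$W^{-\alpha}\le v^\alpha\,\zeta^{\alpha/2}\tau^{-\alpha}\zeta^{\alpha/2}.$$
Multiply by $2^{-\alpha\lambda Q}$, which commutes with both sides, and use Eq. (5) in every block. This gives
$$\langle\Psi|2^{-\alpha\lambda Q}W^{-\alpha}|\Psi\rangle\le v^\alpha\prod_{i=1}^M\operatorname{tr}\mu_iY'_i\le v^\alpha2^{-\alpha M(ng-2\eta)}. \tag{6}$$

Put $r=M(ng-3\eta)-\lambda\delta N$. Let $\Pi$ be the spectral projector for $W\ge2^r$, and $\Pi_{\rm acc}$ that for $Q\le\delta N$. These projectors commute. Write
$$\Pi_{\rm acc}|\Psi\rangle=|\Psi_1\rangle+|\Psi_2\rangle,\qquad|\Psi_1\rangle=\Pi\,\Pi_{\rm acc}|\Psi\rangle .$$
On the range of $(I-\Pi)\Pi_{\rm acc}$, the operator in Eq. (6) is at least $2^{-\alpha(r+\lambda\delta N)}$. Hence
$$\langle\Psi_2|\Psi_2\rangle\le v^\alpha2^{-\alpha\eta M}.$$

On the other hand, $\Pi\le2^{-r}W$ and $\mathcal K(W)=I$, so
$$\|\Pi P_{k,c}\Pi\|=\|P_{k,c}\Pi P_{k,c}\|\le2^{-r}.$$
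As $\Pi$ commutes with $P_c$, it follows that $\Pi P_{k,c}\Pi\le2^{-r}P_c$. Therefore
$$\operatorname{tr}_{\mathcal F}\big(P_{k,c}|\Psi_1\rangle\langle\Psi_1|\big)\le2^{-r}\operatorname{tr}_{\mathcal F}\big(P_c|\Psi_1\rangle\langle\Psi_1|\big).$$
The partial traces on the right do not depend on $k$, and their traces sum over $c$ to at most one. Since
$$\Pi_{\rm acc}|\Psi\rangle\langle\Psi|\Pi_{\rm acc}\le2|\Psi_1\rangle\langle\Psi_1|+2|\Psi_2\rangle\langle\Psi_2|,$$
the accepted state is $(r-1,\ 2v^\alpha2^{-\alpha\eta M})$-secret.

Letting $N\to\infty$ gives $R(\delta)\ge g-\lambda\delta-3\eta/n$. As $\eta$ is arbitrary, the lower bound follows.

**The upper bound.** We may assume $h(\delta')<\infty$. Let $a\ge0$ have the property in Definition 2.3 at tolerance $\delta$. Fix a large integer $M$, and let $n$ grow.

By Carathéodory's theorem, a point of $\mathcal P_n$ attaining $h_n(\delta')$ is a convex combination of three profiles. Rounding the weights gives a list of $M$ experiments whose average profile $(e,H)$ satisfies
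$$e\le\delta'+O(1/M),\qquad H\le h(\delta')+O(1/M).$$

Arrange these experiments in sequence. By irreducibility, fixed paths of length less than $|S|$ connect $s_0$ to the start of the first, and the end of each to the start of the next. The total length is $N=Mn+O(M)$. Eve applies the chosen attack to each block and sends a fixed state in the connecting rounds.

Let $\Omega$ be the event that the source follows the connecting paths and has the prescribed endpoints in every block. The non-zero entries of the powers of a finite irreducible stochastic matrix are bounded away from zero. So $\Pr[\Omega]\ge p$ for some $p>0$ that depends on $M$ but not on $n$.

Given $\Omega$, the blocks are independent. The number of errors has mean at most $(\delta'+O(1/M))Mn+O(M)$ and variance $O(Mn^2)$. Since $\delta'<\delta$, Chebyshev's inequality gives, for large $M$ and $n$,
$$\Pr[\text{accept}\mid\Omega]\ge1-O(1/M)\ge\tfrac12 .$$
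Independence also gives
$$H(K|CE)_\Omega\le Mn\big(h(\delta')+O(1/M)\big)+O(M). \tag{7}$$

The normalised state given $\Omega$ and acceptance is at most $2/p$ times the unnormalised accepted state. For every $\varepsilon>0$ and large $n$, it is therefore $(aN-\log(2/p),\ 2\varepsilon/p)$-secret. By Lemma 2.4(2), its conditional entropy is at least $aN-o(N)$.

Acceptance is determined by $C$, and the conditional entropy of a classical variable is non-negative. Consequently
$$H(K|CE)_\Omega\ge\big(1-O(1/M)\big)aN-o(N).$$
Compare this with Eq. (7), divide by $N$, and let first $n$ and then $M$ tend to infinity. We obtain $a\le h(\delta')$.

**The case of BB84.** The identity attack causes no errors, so $h$ is finite on $[0,\infty)$. It is convex, being a supremum of convex functions, and is therefore continuous on $(0,\infty)$. Letting $\delta'\uparrow\delta$ gives $R(\delta)=h(\delta)$ for every $\delta>0$. ∎
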